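\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Had}{\operatorname{H}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Restricted isometry from $O(k\log N)$ rows\\ of a random butterfly Hadamard matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $k$ and $N/k$ exceed a power of $\log N$, on the order of $k\log k\log(N/k)$ random rows of the $N\times N$ Walsh--Hadamard matrix are needed for a restricted isometry on $k$-sparse vectors. Peca-Medlin asked what is gained by subsampling a random butterfly Hadamard matrix instead, which is applied with the same $N\log_2N$ additions. We show that a logarithmic factor is gained. For a random nonsimple diagonal butterfly Hadamard matrix of order $N=2^n$ and any fixed distortion, $m=O(k\log N)$ uniformly sampled rows suffice with high probability, for every $k$ with $m\le N$. This order is also necessary when $k\ge2$, the distortion is at most $1/2$, and at most half of the rows are sampled. For $2\le k\le N^{1-\gamma}$, with $\gamma>0$ fixed, it is optimal among all matrices. The other three classes of butterfly Hadamard matrices give no gain.
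\end{abstract}

\section{Introduction}

The fast Walsh--Hadamard transform is a standard tool for dimension reduction in numerical linear algebra and compressed sensing. The subsampled randomized Hadamard transform (SRHT) multiplies a vector by random signs, applies the Sylvester Hadamard matrix, and keeps a random set of coordinates \cite{AC,Tropp}. It is much faster to apply than a Gaussian matrix, but it must keep more coordinates to give the same guarantees.

The restricted isometry property measures this loss. Let $H$ be a Hadamard matrix of order $N$, and let $\Omega$ contain each row independently with probability $m/N$. Write
\[
\Phi=m^{-1/2}H_\Omega,\qquad
\delta_k(\Phi)=\sup\bigl\{\,|\|\Phi x\|_2^2-1| : \|x\|_2=1,\ x\text{ is $k$-sparse}\bigr\},
\]
where $k$-sparse means having at most $k$ nonzero entries. If $\delta_{2k}(\Phi)$ is below a fixed constant, every $k$-sparse $x$ can be stably recovered from $\Phi x$ by convex optimization. Any matrix with this property has at least $ck\log(eN/k)$ rows, and Gaussian matrices attain that order \cite{FR}.

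For subsampled Hadamard and Fourier matrices, Cand\`es and Tao \cite{CT} showed that $O(k\log^6N)$ rows suffice. The logarithmic factors were reduced by Rudelson and Vershynin \cite{RV}, Bourgain \cite{Bourgain}, and Haviv and Regev \cite{HR}, among others. In 2026, Burstein, Iosevich and Krause \cite{BIK} reached $O(k\log(2k)\log(2N/k))$ at fixed distortion. By a lower bound of B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR}, this is sharp for the Sylvester matrix. Hence, for $k=N^\alpha$ with $0<\alpha<1$, the SRHT needs on the order of $k\log^2N$ rows where a Gaussian matrix needs $k\log N$, and no argument valid for all Hadamard matrices can close the gap.

Other fast maps do better by doing more work. The constructions in \cite{AL,AR,JPSSS} use several transforms, or a long product of random rotations, and attain the Gaussian order for $k$ up to about $\sqrt N$. Products of several randomized transforms are also the subject of the recent papers \cite{Chiclana,SX,Yang}.

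We consider what a single transform can do. Butterfly matrices were introduced by Parker \cite{Parker} to avoid pivoting in Gaussian elimination. While studying their complete pivoting growth, Peca-Medlin \cite{PM} showed that the entrywise sign of a generic scalar or diagonal butterfly matrix is a Hadamard matrix. He proposed using these \emph{butterfly Hadamard matrices} in the SRHT, and left open whether their additional randomness helps. We answer this for the restricted isometry property. In the largest of his four classes, the required number of rows drops to order $k\log N$.

\subsection{Outline of results}

Our main result is Theorem~\ref{thm:main}, which gives the upper bound $O(k\log N)$ at fixed distortion for the random nonsimple diagonal class. Proposition~\ref{prop:lower} gives the matching lower bound for $k\ge2$ and $m\le N/2$. Proposition~\ref{prop:classes} shows that the other three classes behave exactly like the Sylvester matrix. Corollary~\ref{cor:JL} gives the consequence for embeddings of finite sets.

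Section~\ref{sec:main} reduces Theorem~\ref{thm:main} to Proposition~\ref{prop:majorant}, which says that the sampled transform of every sparse vector lies almost entirely below a function with a short description. Section~\ref{sec:majorants} constructs these functions. One probabilistic estimate is proved in Appendix~\ref{sec:appendix}.

Counting approximations at several magnitudes is the method of \cite{Bourgain,HR}. Its combination with a descent argument in \cite{BIK} is the closest earlier work. Our descent step is the $p$-norm perceptron argument \cite{GLS,Gentile}. The new part of the proof is the use of the internal signs of the butterfly to shorten the descriptions.

\section{Subsampled butterfly Hadamard matrices}\label{sec:main}

Throughout, $N=2^n$ is larger than an absolute constant and $\log$ is the natural logarithm. The letters $C,c$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. In the lemmas, \emph{with high probability} means with probability at least $1-N^{-10}$. For a set $T$ of rows we write $\|f\|_T^2=\sum_{y\in T}f(y)^2$.

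\subsection{Random butterfly Hadamard matrices}

Following \cite{PM}, the \emph{nonsimple diagonal} class $\Had^{(D)}(N)$ is defined by $H=1$ for $N=1$ and
\[
H=\begin{bmatrix}\mathbf CH_1&\mathbf SH_2\\-\mathbf SH_1&\mathbf CH_2\end{bmatrix},
\qquad H_1,H_2\in\Had^{(D)}(N/2),
\]
where $\mathbf C,\mathbf S$ are diagonal sign matrices. Requiring $\mathbf C,\mathbf S$ to be scalar at each step gives the class $\Had(N)$. Requiring $H_1=H_2$ at each step gives the \emph{simple} subclasses $\Had_s^{(D)}(N)$ and $\Had_s(N)$.

By a \emph{random butterfly Hadamard matrix} we mean an element of $\Had^{(D)}(N)$ with all signs independent and uniform. This is the law of $\sgn(B)$ for a nonsimple diagonal butterfly matrix $B$ with independent uniform angles.

Index rows by $y$ and columns by $i$, both in $\{0,\dots,N-1\}$, with binary digits $y_j,i_j$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
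H_{y,i}=\prod_{j=0}^{n-1}(-1)^{y_ji_j}\,(-c_js_j)^{y_j}\,c_j^{1-i_j}s_j^{i_j},
\end{equation}
where the sign pair $(c_j,s_j)$ is indexed by $(y\bmod 2^j,\lfloor i/2^{j+1}\rfloor)$.

\begin{proposition}\label{prop:classes}
Every matrix in $\Had_s(N)$, $\Had(N)$ or $\Had_s^{(D)}(N)$ is obtained from the Sylvester matrix by signed permutations of rows and columns. In particular, $\delta_k(\Phi)$ has the same law for it as for the Sylvester matrix.
\end{proposition}

\begin{proof}
In the scalar case, $-c_js_j=(-1)^{\alpha_j}$, where $\alpha_j$ depends only on the digits of $i$ above $j$. So \eqref{eq:unroll} is a column sign times $(-1)^{\sum_jy_j(i_j+\alpha_j)}$, and $i\mapsto(i_j+\alpha_j\bmod2)_j$ is a bijection. In the simple case, $c_js_j=(-1)^{\alpha_j}$, where $\alpha_j$ depends only on the digits of $y$ below $j$. Then \eqref{eq:unroll} is a row sign times $(-1)^{\sum_ji_j(y_j+\alpha_j)}$, and we conclude in the same way.
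\end{proof}

For a random butterfly Hadamard matrix, the factors $c_j^{1-i_j}s_j^{i_j}$ are independent uniform signs indexed by $(j,y\bmod2^j,\lfloor i/2^j\rfloor)$. The factor $(-c_js_j)^{y_j}$ can be absorbed into the sign with index $j+1$ without changing this law, and for $j=n-1$ it is a row sign. Row signs do not affect $\|\Phi x\|_2$. We may therefore assume
\begin{equation}\label{eq:model}
H_{y,i}=(-1)^{\sum_jy_ji_j}\prod_{j=0}^{n}\epsilon_j\bigl(y\bmod2^j,\lfloor i/2^j\rfloor\bigr),
\end{equation}
with all $\epsilon_j(\cdot,\cdot)$ independent and uniform. We call $\epsilon_j$ the \emph{layer at scale} $2^j$. Thus $H$ is the fast Walsh--Hadamard transform with a random sign on every wire.

For $D=2^j$, a \emph{$D$-block} is a set of columns $\{DI,\dots,DI+D-1\}$, which we identify with its index $I$. Splitting the product \eqref{eq:model} at $j$ gives
\begin{equation}\label{eq:factor}
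H_{a+Du,\;DI+i}=G^I_{a,i}\;\epsilon_j(a,I)\;K^a_{u,I},\qquad 0\le a,i<D.
\end{equation}
Here $G^I$ and $K^a$ are Hadamard matrices of the form \eqref{eq:model}, of orders $D$ and $N/D$. The matrices $G^I$ depend only on the layers below scale $D$, and the $K^a$ only on those above it.

\subsection{The number of sampled rows}

We first recall the lower bound for the Sylvester matrix. By Proposition~\ref{prop:classes}, it applies to three of the four classes.

\begin{theorem}[{\cite[Theorem 3.1]{BLLMR}}]\label{thm:walsh}
Let $H$ be the Sylvester matrix and let $k$ be a power of two with $\min(k,N/k)\ge n^{12}$. If $m\le ck\log k\log(N/k)$, then with probability $1-o(1)$ the kernel of $\Phi$ contains a nonzero $k$-sparse vector.
\end{theorem}

The fourth class avoids this obstruction.

\begin{theorem}\label{thm:main}
Let $H$ be a random butterfly Hadamard matrix of order $N=2^n\ge C$, and let $\Omega$ be independent of $H$. Let $k\ge1$ and $n^{-1/3}\le\delta\le1/2$. If
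\[
C\delta^{-2}\log^4(1/\delta)\;k\log N\le m\le N,
\]
then $\delta_k(\Phi)\le\delta$ with probability at least $1-N^{-3}$.
\end{theorem}

The order $k\log N$ cannot be lowered. The proof uses the usual coupon collector argument (cf.\ \cite{Tropp}).

\begin{proposition}\label{prop:lower}
Let $H$ be any matrix of the form \eqref{eq:model}. If $2\le k\le N$ and $m\le\min(ck\log N,N/2)$, then $\delta_k(\Phi)>1/2$ with probability $1-o(1)$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Suppose $k\le\sqrt N$. A matrix with $\delta_{2s}\le1/2$ has at least $c's\log(eN/s)$ rows \cite[Corollary 10.8]{FR}. Take $s=\lfloor k/2\rfloor$. For small $c$, Chernoff's bound shows that $\Omega$ has fewer rows than this with probability $1-o(1)$.

Suppose $k>\sqrt N$, and let $D\in(k/2,k]$ be a power of two. Let $x$ be row $a$ of $G^0$, placed in the first $D$-block. By \eqref{eq:factor}, $Hx$ is supported on the rows congruent to $a$ modulo $D$. For small $c$, the sample misses each of these $D$ classes independently with probability $(1-m/N)^{N/D}\ge e^{-2m/D}\ge D^{-1/2}$. So $\Phi x=0$ for some $a$ with probability at least $1-e^{-\sqrt D}$.
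\end{proof}

\begin{remark}
The last kernel vector lies in a fixed $D$-dimensional coordinate subspace. So the factor $\log D$ that the SRHT needs for subspace embeddings is still needed here.
\end{remark}

\begin{corollary}\label{cor:JL}
Let $H,\Omega$ be as in Theorem~\ref{thm:main}, let $E\subset\mathbb R^N$ be finite with $|E|\ge2$, and let $4n^{-1/3}\le\delta\le1/2$. If $C\delta^{-2}\log^4(1/\delta)\log|E|\log N\le m\le N$, then with probability at least $1-N^{-3}-|E|^{-1}$,
\[
\bigl|\|\Phi x\|_2^2-\|x\|_2^2\bigr|\le\delta\|x\|_2^2\qquad\text{for all }x\in E.
\]
\end{corollary}

\begin{proof}
By \cite[Theorem 3.1]{KW}, a matrix with $\delta_k\le\delta/4$ and $k\ge40\log(4|E|/\eta)$ has this property with probability at least $1-\eta$ after its columns are multiplied by independent uniform signs. Such signs do not change the law of \eqref{eq:model}. Take $\eta=1/|E|$.
\end{proof}

\subsection{Reduction to majorants}

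From now on, put
\[
\Gamma=\frac m{kn},\qquad L=\log\Gamma,\qquad \Delta=m\,\delta_k(\Phi),\qquad Z=m+\Delta,
\]
and assume $C\le\Gamma\le n$ and $m\le N$. Note that $\|Hx\|_\Omega^2\le Z\|x\|_2^2$ for all $k$-sparse $x$.

We organize union bounds by descriptions. A \emph{code} is a prefix-free set of binary strings together with a decoding rule, fixed before the vector $x$ is chosen. The lengths of shortest descriptions satisfy $\sum_U2^{-\len(U)}\le1$, with $\len(U)=\infty$ if $U$ has no description. An integer of size at most $N^C$ takes $O(n)$ bits, lists carry end markers, and a bounded number of codes can be merged at constant cost.

The letter $\lambda$ always ranges over $1,2,4,\dots$. A \emph{majorant} on a set $\Omega'$ of rows is a function $\omega:\Omega'\to\{1,2,4,\dots,2^8N\}$. Its level sets and its cost are
\[
U_\lambda=\{y\in\Omega':\omega(y)=\lambda\},\qquad
\cost(\omega)=\sum_{\lambda\le\max\omega}\lambda\bigl(n+\len(U_\lambda)\bigr).
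\]
The \emph{standard order} lists $\Omega'$ by decreasing $\omega$, with ties broken by row index. A description at one level may include those at all higher levels, since for $\beta_\lambda\ge0$,
\begin{equation}\label{eq:geo}
\sum_\lambda\lambda\sum_{\lambda'\ge\lambda}\beta_{\lambda'}\le2\sum_\lambda\lambda\beta_\lambda .
\end{equation}

Theorem~\ref{thm:main} rests on the following proposition.

\begin{proposition}\label{prop:majorant}
There is a number $1\le A\lesssim\sqrt L$ such that the following holds with probability at least $1-N^{-9}$. There are a set $\Omega_0\subset\Omega$ and a code, depending only on $H$ and $\Omega$, such that for every $k$-sparse unit vector $x$, with $f=Hx$, some majorant $\omega$ on $\Omega_0$ satisfies
\[
\sum_{y\in\Omega_0}\omega(y)\lesssim Z,\qquad
\cost(\omega)\lesssim knL,\qquad
\|f\|_{\Omega\setminus\Omega_0}^2+\sum_{\substack{y\in\Omega_0\\|f(y)|>A\sqrt{\omega(y)}}}f(y)^2\lesssim\frac{ZL}\Gamma .
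\]
\end{proposition}

Our descriptions come from one iteration. Fix a dimension $D$ and a number $Q\ge1$, with $Q=D$ unless stated otherwise. Put $p=2+\log Q$, $\gamma=(pD^{2/p})^{-1}$ and $\psi(\theta)=\frac12\|\theta\|_p^2$. A \emph{run} starts from $\theta=0\in\mathbb R^D$, and its current \emph{estimate} is $\hat x=\nabla\psi(\theta)$. A \emph{correction} $(h,\eta)$, where $\|h\|_\infty\le1$ and $\eta>0$, replaces $\theta$ by $\theta+\gamma\eta h$. It is \emph{valid} for $x$ if $\langle h,x-\hat x\rangle\ge\eta$ just before it is made. The estimates depend only on the list of corrections.

\begin{lemma}\label{lem:run}
Let $x\in\mathbb R^D$ be $s$-sparse, where $s\ge\max(1,D/Q)$.
\begin{enumerate}
\item[(a)] In any run of valid corrections, $\sum\eta^2\le e^2ps\|x\|_2^2$.
\item[(b)] Let $G$ be a $D\times D$ sign matrix and $0<w\le s\|x\|_2^2$. There is a set $T$ with
\[
\{(Gx)^2\ge9w\}\subset T\subset\{(Gx)^2\ge w\}
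\]
which, given $G$ and $w$, is described by $O(s\|x\|_2^2\log^2(2D)/w)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard smoothness inequality
\[
\psi(\theta+z)\le\psi(\theta)+\langle\nabla\psi(\theta),z\rangle+\tfrac{p-1}2\|z\|_p^2 .
\]
It shows that a valid correction lowers $\psi(\theta)-\langle\theta,x\rangle$ by at least $\gamma\eta^2/2$. This quantity starts at $0$ and is at least $-\frac12\|x\|_{p/(p-1)}^2\ge-\frac12s^{1-2/p}\|x\|_2^2$. Since $(D/s)^{2/p}\le e^2$, part (a) follows.

For (b), take $Q=D$ and correct with $\eta=\sqrt w$ and signed rows of $G$ until $\|G(x-\hat x)\|_\infty<\sqrt w$. Let $T=\{|G\hat x|\ge2\sqrt w\}$. Each correction takes $O(\log 2D)$ bits, and (a) bounds their number.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:majorant}]
Let $\Gamma_0=C_0\delta^{-2}\log^4(1/\delta)$ with $C_0$ large. Since $\delta_k$ is nondecreasing in $k$, we may replace $k$ by $\lfloor m/(\Gamma_0n)\rfloor$. Then $\Gamma_0\le\Gamma\le2\Gamma_0\le n$, and it suffices to show $\Delta\lesssim mL^2/\sqrt\Gamma$ with the stated probability.

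Fix $H,\Omega$ as in Proposition~\ref{prop:majorant}, and let $\zeta_y$ be new independent uniform signs. We claim that with high probability over $\zeta$,
\begin{equation}\label{eq:sym}
\sup_x\Bigl|\sum_{y\in\Omega}\zeta_y(Hx)(y)^2\Bigr|\lesssim\frac{ZL^2}{\sqrt\Gamma},
\end{equation}
where $x$ ranges over $k$-sparse unit vectors.

Given $x$, take $f$ and $\omega$ from the proposition. On $\Omega_0$, let $\bar f$ be $f$ clipped to $[-A\sqrt\omega,A\sqrt\omega]$. Replacing the sum in \eqref{eq:sym} by $\sum_{\Omega_0}\zeta_y\bar f(y)^2$ changes it by $O(ZL/\Gamma)$.

For each $0\le\nu\le\nu_*=\lceil\frac12\log_2\Gamma\rceil$, make a separate run in $\mathbb R^N$, visiting $\Omega_0$ in the standard order. At row $y$, correct with $h=\pm H_{y,\cdot}$ and $\eta=2^{-\nu}\sqrt{\omega(y)}$ until $|f(y)-(H\hat x)(y)|<\eta$. Record the clipped value of $(H\hat x)(y)$ as $g_\nu(y)$. Then $|g_\nu-\bar f|\le2^{-\nu}\sqrt\omega$. With $g_{-1}=0$, this gives
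\[
g_0^2\le A^2\omega,\qquad
|g_\nu^2-g_{\nu-1}^2|\le6A2^{-\nu}\omega\quad(\nu\ge1),\qquad
\sum_{\Omega_0}|\bar f^2-g_{\nu_*}^2|\lesssim\frac{AZ}{\sqrt\Gamma}.
\]

If run $\nu$ makes $j_\lambda$ corrections in $U_\lambda$, then $\sum\lambda j_\lambda\lesssim4^\nu kn$ by Lemma~\ref{lem:run}(a). Rows are visited in order, so the number of lists of $j$ corrections among $u$ rows is at most
\[
2^j\binom{u+j}j\le(2\Gamma)^j(1-1/\Gamma)^{-u-1}.
\]
Given $U_\lambda$, its corrections therefore take $O(j_\lambda L+|U_\lambda|/\Gamma+n)$ bits. The vector $(g_\nu^2-g_{\nu-1}^2)\mathbf 1_{U_\lambda}$ is determined by the level sets and the corrections of these two runs at levels $\lambda'\ge\lambda$. By \eqref{eq:geo}, it has a description of length at most $\beta_{\nu,\lambda}$, where $\beta_{\nu,\lambda}\ge n$ and
\[
\sum_{\lambda\le\max\omega}\lambda\beta_{\nu,\lambda}\lesssim\cost(\omega)+4^\nu knL+Z/\Gamma\lesssim4^\nu ZL/\Gamma .
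\]
By Hoeffding's inequality and a union bound, with high probability every vector $z$ with a description of length $\beta$ satisfies $|\langle\zeta,z\rangle|\lesssim\|z\|_2\sqrt{\beta+n}$. Cauchy--Schwarz gives
\[
\sum_\lambda\lambda\sqrt{|U_\lambda|\beta_{\nu,\lambda}}\lesssim2^\nu Z\sqrt{L/\Gamma}.
\]
Summing over $\nu$, we get $|\sum_{\Omega_0}\zeta_yg_{\nu_*}(y)^2|\lesssim(A^2+A\nu_*)Z\sqrt{L/\Gamma}$. This proves \eqref{eq:sym}.

By Markov's inequality, outside a set of matrices $H$ of probability $N^{-4}$, the conditional probability that \eqref{eq:sym} fails is at most $2N^{-5}$. Fix such an $H$. The left side of \eqref{eq:sym} never exceeds $N$, and $\E_\Omega\|Hx\|_\Omega^2=m$. Symmetrization, as in \cite{RV}, gives
\[
\E_\Omega\Delta\lesssim\frac{L^2}{\sqrt\Gamma}(m+\E_\Omega\Delta)+1,
\qquad\text{so}\qquad \E_\Omega\Delta\lesssim\frac{mL^2}{\sqrt\Gamma}.
\]
Finally we use Talagrand's inequality \cite{KR}. Suppose $\Delta$ is a supremum of absolute values of sums of independent centered terms, each term bounded by $b$ and each sum of variance at most $\sigma^2$. Then $\Delta\le2\E\Delta+C(\sigma\sqrt u+bu)$ with probability at least $1-e^{-u}$. Here $(Hx)(y)^2\le k$, so we may take $b=k$ and $\sigma^2=mk$. With $u=4n$, the added terms are $O(m/\sqrt\Gamma)$.
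\end{proof}

\section{Construction of the majorants}\label{sec:majorants}

Naming a row takes $n$ bits, which is too many to spend on each correction. We will group rows into cells that each contain $n^{O(1)}$ sampled rows. A cell is named once per level, after which a correction inside it takes only $O(\log n)$ bits. We must then show that few cells need to be named.

Fix the following parameters. Let $k'=k/n^5$, and let $q$ be the largest power of two not exceeding $\max(1,k/n^{15})$. Let $R\in[n^{40},2n^{40})$ be a power of two, and put
\[
r=m/q,\qquad M_l=\min(N,qR^{2^l})\quad(l\ge0).
\]
A \emph{cell} is a residue class of rows modulo $q$. Its expected number of sampled rows is $r$, and $\Gamma n\le r\le2n^{17}$. With high probability every cell has at most $2r$ sampled rows, and we work on this event.

A set of rows is \emph{$t$-thin} if it has at most $t$ rows in each cell. A number $s$ is \emph{admissible} if $\max(1,k')\le s\le k$. In that case $s\ge q$, and either $q=1$ or $s\ge qn^{10}$.

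\subsection{Thin sets of rows}

Use \eqref{eq:factor} with $D=q$. For a vector $v$ supported in cell $a$ and a $q$-block $I$, put
\[
\xi_v(I)=\sum_uK^a_{u,I}\,v_{a+qu}.
\]
The next lemma uses the layer at scale $q$ to pass from single cells to all cells at once. It is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:gauss}
With high probability, the following holds for every block $J$ of length at least $q$, every $n$-thin set $T$, every admissible $s$, and every $w\in[n,N]$. Suppose that for each unit vector $v$ supported on $T$ within one cell, and each $d$, the $d$th largest of the numbers $\xi_v(I)^2$, $I\subset J$, is at most $w/\log(e+dq/s)$. Then
\[
\|Hx\|_T^2\lesssim sw\|x\|_2^2\qquad\text{for all $s$-sparse $x$ supported in $J$.}
\]
\end{lemma}

\begin{lemma}\label{lem:thin}
With probability at least $1-2N^{-10}$, the following holds. Let $T\subset\Omega$ be $t$-thin with $t\le n$, let $s$ be admissible, and let $x$ be $s$-sparse and supported in one $D$-block, where $D\ge q$. Then
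\begin{equation}\label{eq:crude}
\|Hx\|_T^2\lesssim s\bigl(n+t\log(e+D/s)\bigr)\|x\|_2^2 .
\end{equation}
If $D=M_0$, then also
\begin{equation}\label{eq:sharp}
\|Hx\|_T^2\lesssim s\Bigl(n+t\log\Bigl(e+\frac m{sn}\Bigr)\Bigr)\|x\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
A unit vector $v$ supported on $t$ rows has $\xi_v(I)^2\le t$. As $dq\le D$, Lemma~\ref{lem:gauss} gives \eqref{eq:crude}.

For \eqref{eq:sharp}, condition on $H$, and fix a cell $a$ and an $M_0$-block $J$. Apply \eqref{eq:factor} to $K^a$. Up to signs, the rows of $K^a$ restricted to $J$ are the rows of a Hadamard matrix $K$ of order $R'=M_0/q\le R$, each repeated equally often. We claim that with high probability, for all $a,J$, all $d\le R'$ and all $d$-sparse unit vectors $z\in\mathbb R^{R'}$,
\begin{equation}\label{eq:local}
\sum_{u:\,a+qu\in\Omega}(Kz)_{u\bmod R'}^2\lesssim r+\frac{dn}{\log(e+dn/r)} .
\end{equation}

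For $\lambda\le d$, let $T_\lambda$ be the set given by Lemma~\ref{lem:run}(b) for $Kz$ with $w=\lambda$. It belongs to a fixed family of $\exp(O(d\log^2n/\lambda))$ sets, and $(Kz)^2\le18(1+\sum_\lambda\lambda\mathbf 1_{T_\lambda})$. The number of sampled rows lying over $T_\lambda$ is binomial with mean $\mu_\lambda=r|T_\lambda|/R'$. Since $\|Kz\|_2^2=R'$, we have $\mu_\lambda\le r/\lambda$ and $\sum\lambda\mu_\lambda\le2r$.

A binomial variable $X$ with mean $\mu$ satisfies $\mathbb P(X\ge b)\le(e\mu/b)^b$. Hence, for $\alpha,\beta>0$,
\[
X\lesssim\mu+\alpha+\frac\beta{\log(e+\beta/\mu)}\qquad\text{with probability at least }1-e^{-\alpha-\beta}.
\]
Take $\alpha=Cd\log^2n/\lambda$ and $\beta=Cn$, and take a union bound over the families and over $a,J,d,\lambda$. The left side of \eqref{eq:local} is then at most a constant times
\[
r+d\log^3n+\sum_{\lambda\le d}\frac{\lambda n}{\log(e+\lambda n/r)} .
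\]
We have $\log(e+dn/r)\lesssim\log n$ and $\log(e+dn/r)\le(1+\log(d/\lambda))\log(e+\lambda n/r)$. These bound the second and third terms and prove \eqref{eq:local}.

Let $v$ be as in Lemma~\ref{lem:gauss}. By duality, \eqref{eq:local} bounds the sum of the $d$ largest $\xi_v(I)^2$. Put $\Gamma_s=m/(sn)\ge1$ and $b=dq/s$. The $d$th largest value is therefore at most
\[
\min\Bigl(t,\ \frac{C\Gamma_sn}b+\frac{Cn}{\log(e+b/\Gamma_s)}\Bigr).
\]
Multiply by $\log(e+b)$. If $b\le\Gamma_s^2$, the first bound gives at most $2t\log(e+\Gamma_s)$. If $b>\Gamma_s^2$, then $b/\Gamma_s\ge\sqrt b$ and the second gives $O(n)$. Lemma~\ref{lem:gauss} now yields \eqref{eq:sharp}.
\end{proof}

\subsection{Variance profiles}

Let $M$ be one of the scales $M_l$, and use \eqref{eq:factor} with $D=M$. For an $M$-block $J$, let $x_J$ be the restriction of $x$ to $J$, and let $k_J$ be its number of nonzero entries. Put
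\[
f_J(y)=(G^Jx_J)_{y\bmod M},\qquad \mathbf f_x(y)=(f_J(y))_J,\qquad F(y)=\|\mathbf f_x(y)\|_2^2 .
\]
Then $(Hx)(y)=\langle\sigma_y,\mathbf f_x(y)\rangle$ for a sign vector $\sigma_y$. Given all layers except the one at scale $M$, the vectors $\sigma_y$ for rows with distinct residues modulo $M$ are independent and uniform. We call $F$ the \emph{profile} of $x$ at scale $M$. Note that
\[
|f_J|=|Hx_J|,\qquad f_J^2\le k_J\|x_J\|_2^2,\qquad \|\mathbf f_x(y)\|_1\le\|x\|_1 .
\]

We build majorants from sets $V_\lambda$, $\lambda\le\lambda_*$, by the rule
\begin{equation}\label{eq:omega}
\omega(y)=2^8\max\bigl(\{1\}\cup\{\lambda:y\in V_\lambda\}\bigr).
\end{equation}
Suppose $V_\lambda$ takes $\beta_\lambda$ bits beyond those used at higher levels. We call $\sum_{\lambda\le\lambda_*}\lambda(n+\beta_\lambda)$ the cost of the sets. By \eqref{eq:geo}, it bounds $\cost(\omega)$ up to a constant. In the next two lemmas, the decoding rules depend only on $\Omega$ and the layers below scale $M$.

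\begin{lemma}\label{lem:light}
Let $k'\ge1$ and $\|x\|_2\le1$, and suppose $k_J\le k'$ for every $M$-block $J$. Then there are sets $V_\lambda$, $\lambda\le k'$, of cost $O(k)$ with
\[
\{F\ge108\lambda\}\subset V_\lambda\subset\{F\ge\lambda/2\}.
\]
\end{lemma}

\begin{proof}
For each $J$ and each integer power $w$ of two in $[1/N,\,k'\|x_J\|_2^2]$, let $T_{J,w}$ be the set from Lemma~\ref{lem:run}(b) for $f_J$. The triple $(J,w,T_{J,w})$ takes $\beta_{J,w}\lesssim n^2k'\|x_J\|_2^2/w$ bits, so $\sum w\beta_{J,w}\lesssim n^3k'$. The function $\bar F=\sum w\mathbf 1_{T_{J,w}}$ satisfies
\[
\bar F\le2F,\qquad F\le18\bar F+18 .
\]

Fix $\lambda$, and put $\tau=\lambda/(Cn)$. Keep each triple independently with probability $\min(1,w/\tau)$. Let $\tilde F$ be the sum of $\max(w,\tau)\mathbf 1_{T_{J,w}}$ over the kept triples. Its mean is $\bar F$, and its random terms are at most $\tau$. By Bernstein's inequality, with probability at least $3/4$ we have $|\tilde F-\bar F|\le(\bar F+\lambda)/2$ on every row. By Markov's inequality, some such choice takes $O(n^4k'/\lambda)$ bits.

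The set $V_\lambda=\{\tilde F\ge2\lambda\}$ lies between $\{\bar F\ge5\lambda\}$ and $\{\bar F\ge\lambda\}$, which gives the inclusions. The total cost is $O(n^5k')=O(k)$.
\end{proof}

\begin{lemma}\label{lem:heavy}
Assume the conclusion of Lemma~\ref{lem:thin}, and let $M=M_0$. Let $x$ be $k$-sparse with $\|x\|_2\le1$, and suppose every nonzero $k_J$ exceeds $k'$. Then there are sets $X_J\subset\Omega$, and sets $V_\lambda\subset\Omega$, $\lambda\le k$, of cost $O(knL)$, such that
\[
\sum_J\|f_J\|_{X_J}\lesssim\sqrt{kn},\qquad
\Bigl\{y\in\Omega:\sum_{J:\,y\notin X_J}f_J(y)^2\ge9\lambda\Bigr\}\subset V_\lambda\subset\{F\ge\lambda\}.
\]
\end{lemma}

\begin{proof}
There are at most $n^5$ nonzero blocks. For each one, put $t_J=\lceil n/\log(e+\Gamma k/k_J)\rceil$. Let $X_J$ contain, from each cell, the $t_J$ sampled rows where $|f_J|$ is largest, or all sampled rows if there are fewer. By \eqref{eq:sharp},
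\[
\|f_J\|_{X_J}^2\lesssim k_Jn\|x_J\|_2^2 .
\]
The first assertion follows by Cauchy--Schwarz.

Let $\Lambda_{a,J}$ be the maximum of $f_J^2$ on the sampled rows of cell $a$ outside $X_J$, or zero if there are none. Put $\Lambda_a=\sum_J\Lambda_{a,J}$. Since $t_J\sum_a\Lambda_{a,J}\le\|f_J\|_{X_J}^2$,
\begin{equation}\label{eq:cells}
\sum_a\Lambda_a\lesssim\sum_Jk_J\log(e+\Gamma k/k_J)\|x_J\|_2^2\lesssim kL .
\end{equation}

We keep one run for each block, in dimension $M_0$ with $Q=R$. This is allowed since $M_0/k_J\le R$. The runs continue through all levels, from the largest $\lambda$ down. At level $\lambda$, name the cells with $\Lambda_a\ge\lambda$. Also name the blocks with $k\|x_J\|_2^2\ge\lambda$, together with their $k_J$.

For each named block, visit the sampled rows of the named cells. At each row, correct with the corresponding signed row of $G^J$ and $\eta^2=\lambda k_J/k$ until the error is below $\eta$, and record the estimate $\hat f_J(y)$. For an unnamed block put $\hat f_J=0$, noting that $f_J^2<\lambda k_J/k$. On every sampled row of a named cell we then have $\sum_J(f_J-\hat f_J)^2\le\lambda$. Let $V_\lambda$ be the set of these rows with $\sum_J\hat f_J^2\ge4\lambda$. A row in the left-hand set of the statement lies in a named cell and has $F\ge9\lambda$. Both inclusions follow from the triangle inequality.

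Each name takes $O(n)$ bits. By \eqref{eq:cells}, the names contribute $O(knL)$ to the cost. We list the corrections cell by cell, so each needs only a named block, a sampled row of that cell, and a sign. This is $O(\log n)$ bits. If block $J$ has $j_{J,\lambda}$ corrections at level $\lambda$, then Lemma~\ref{lem:run}(a) gives $\sum_\lambda\lambda j_{J,\lambda}\lesssim k\|x_J\|_2^2\log n$. The corrections therefore contribute $O(k\log^2n)$.
\end{proof}

\subsection{Rows above the majorant}

For a fixed vector, the layer at scale $M$ makes $Hx$ subgaussian relative to its profile. We need a version that holds for all sparse vectors at once. Given a majorant $\omega$, let $\rho_y(x)$ be the $\ell_1$ distance from $\mathbf f_x(y)$ to the Euclidean ball of radius $\sqrt{\omega(y)}$. Using such a distance as a penalty is a device from online learning \cite{CO}.

\begin{lemma}\label{lem:tail}
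Let $A\ge16$ be a power of two, and let $\Omega'$ be a set of rows with distinct residues modulo $M$. Suppose that $\Omega'$ and the code are determined by $\Omega$ and the layers below scale $M$. With high probability, for every $s$, every $s$-sparse unit vector $x$, with $f=Hx$, and every majorant $\omega$ on $\Omega'$,
\[
\sum_{\substack{y\in\Omega'\\|f(y)|>A\sqrt{\omega(y)}}}f(y)^2
\lesssim sn+\cost(\omega)+\sum_{y\in\Omega'}\rho_y(x)^2+e^{-A^2/200}\sum_{y\in\Omega'}\omega(y).
\]
\end{lemma}

\begin{proof}
Condition on everything except the layer at scale $M$. Rows with $|f(y)|\le4\rho_y(x)$ are covered by the third term. Let $Y$ be the set of remaining rows in the sum. For $y\in Y$, choose $v_y=\pm2^j\sqrt{\omega(y)}$ with the sign of $f(y)$, such that $2^j\ge A$ and $|v_y|\le|f(y)|<2|v_y|$. Set $v=0$ elsewhere. It suffices to bound $\|v\|_2^2$.

Make a run in $\mathbb R^N$, visiting $Y$ in the standard order. At row $y$, let $\pi_y$ be a point of the ball of radius $\sqrt{\omega(y)}$ that is nearest in $\ell_1$ to $\mathbf f_{\hat x}(y)$. Call $y$ a \emph{hit} if $|\langle\sigma_y,\pi_y\rangle|\ge|v_y|/2$, and in that case do nothing. Otherwise consider
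\[
g(z)=\sgn(v_y)\langle\sigma_y,\mathbf f_z(y)\rangle-\rho_y(z).
\]
This function is concave and $2$-Lipschitz in $\ell_1$, so it has a supergradient $2h$ at $\hat x$ with $\|h\|_\infty\le1$. Make the correction $(h,|v_y|/8)$. It is valid, because
\[
g(x)\ge\tfrac34|v_y|,\qquad g(\hat x)\le\sgn(v_y)\langle\sigma_y,\pi_y\rangle<\tfrac12|v_y| .
\]
By Lemma~\ref{lem:run}(a), the rows that are not hits contribute $O(sn)$ to $\|v\|_2^2$.

Choose nearest points and supergradients by fixed rules. The run through level $\lambda$ is then determined, without reference to $x$, by the signs and the data $(U_{\lambda'},v|_{U_{\lambda'}})$ for $\lambda'\ge\lambda$. Fix these data. For $y\in Y\cap U_\lambda$, the point $\pi_y$ depends only on the signs of earlier rows. Hoeffding's inequality bounds the conditional probability of a hit by $2e^{-v_y^2/(8\lambda)}$. Hence
\[
\E\exp\Bigl(\frac1{16\lambda}\sum_{\text{hits in }U_\lambda}v_y^2\Bigr)\le3^{|Y\cap U_\lambda|}.
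\]
For the union bound, give the data at level $\lambda$ the weight $e^{-B_\lambda}$, where
\[
B_\lambda=\len(U_\lambda)+20n+3e^{-A^2/200}|U_\lambda|+\frac{\|v\|_{U_\lambda}^2}{200\lambda}.
\]
Since $\sum_{2^j\ge A}2e^{-4^j/200}\le3e^{-A^2/200}$, the weights of all possible data at one level sum to at most $e^{-20n}$. There are $O(n^2)$ choices of $\lambda$ and $\max\omega$. By Markov's inequality, with high probability all data satisfy
\[
\frac1{16\lambda}\sum_{\text{hits in }U_\lambda}v_y^2\le2|Y\cap U_\lambda|+\sum_{\lambda\le\lambda'\le\max\omega}B_{\lambda'}.
\]
Multiply by $16\lambda$, sum over $\lambda$, and use \eqref{eq:geo}. This gives
\[
\sum_{\text{hits}}v_y^2\le\Bigl(\frac{32}{A^2}+\frac{32}{200}\Bigr)\|v\|_2^2+C\cost(\omega)+Ce^{-A^2/200}\sum_y\omega(y).
\]
The coefficient of $\|v\|_2^2$ is less than $1/2$, and the lemma follows.
\end{proof}

\subsection{Rows with a common residue}

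Let $\Omega^{(l)}$ be the set of sampled rows that share their residue modulo $M_l$ with another sampled row. These sets decrease in $l$ and are empty once $M_l=N$, which happens for some $l\le\log_2n$. Lemma~\ref{lem:tail} does not apply to $\Omega^{(0)}$ at scale $M_0$, so we treat this set using the higher layers.

\begin{lemma}\label{lem:collide}
With probability at least $1-O(N^{-10}\log n)$, every $k$-sparse unit vector $x$ satisfies $\|Hx\|_{\Omega^{(0)}}^2\lesssim kn$.
\end{lemma}

\begin{proof}
Assume $M_0<N$. If $M_l<N$, the expected number of sampled pairs in a given cell that are congruent modulo $M_l$ is at most $r^2q/M_l\le(M_l/q)^{-1/10}$. A cell with $t$ rows of $\Omega^{(l)}$ contains at least $t/3$ disjoint such pairs, which has probability at most $(M_l/q)^{-t/30}$. So with high probability, for every such $l$,
\begin{equation}\label{eq:tl}
\Omega^{(l)}\text{ is $t_l$-thin},\qquad t_l=\frac{Cn}{\log(M_l/q)}\le n .
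\end{equation}

Split $x$ as follows. For $l=0,1,\dots$, up to the first $l$ with $M_l=N$, let $x^{(l)}$ consist of the unassigned entries in those $M_l$-blocks that contain more than $k'$ unassigned nonzero entries. Let $x^{(l)}$ have $k_l$ nonzero entries, so that $\sum k_l\le k$. At most $k'$ entries remain at the end. By \eqref{eq:crude}, their contribution has squared norm $O(k'n^2)=O(k)$ on $\Omega^{(0)}$.

Put $l^-=\max(l-1,0)$. For admissible $s$, we have $M_l/s\le(M_{l^-}/q)^2$, and so $t_{l^-}\log(e+M_l/s)\lesssim n$. Apply \eqref{eq:crude} to each $M_l$-block of $x^{(l)}$. The triangle inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:deep}
\|Hx^{(l)}\|_{\Omega^{(l^-)}}\lesssim\sqrt{k_ln}\,\|x^{(l)}\|_2 .
\end{equation}

It remains to treat $\Omega'=\Omega^{(0)}\setminus\Omega^{(l-1)}$ when $l\ge1$ and $x^{(l)}\ne0$. Its rows have distinct residues modulo $M_{l-1}$. Each $M_{l-1}$-block contains at most $k'$ nonzero entries of $x^{(l)}$, and in particular $k'\ge1$. Apply Lemma~\ref{lem:light} at this scale to $z=x^{(l)}/\|x^{(l)}\|_2$, and define $\omega$ on $\Omega'$ by \eqref{eq:omega}. Then
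\[
F\le\omega\lesssim1+F,\qquad \rho_y(z)=0,\qquad \cost(\omega)\lesssim k .
\]
By \eqref{eq:tl}, and by \eqref{eq:crude} applied to each block with $s=k'$,
\[
\sum_{y\in\Omega'}\omega(y)\lesssim nq+k'n^2\lesssim k .
\]
Lemma~\ref{lem:tail} with $A=16$ now gives $\|Hz\|_{\Omega'}^2\lesssim k_ln+k$.

Together with \eqref{eq:deep}, this shows $\|Hx^{(l)}\|_{\Omega^{(0)}}\lesssim\sqrt{k_ln+k}\,\|x^{(l)}\|_2$. Sum over the $O(\log n)$ values of $l$ and apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majorant}]
Take $\Omega_0=\Omega\setminus\Omega^{(0)}$ and $M=M_0$. Let $A$ be the least power of two that is at least $\max(16,\sqrt{200L})$. The preceding lemmas use $O(\log n)$ events of high probability, so they all hold with probability at least $1-N^{-9}$.

Given $x$, apply Lemma~\ref{lem:heavy} to its part in the blocks with $k_J>k'$. Apply Lemma~\ref{lem:light} to the rest, if it is nonzero. At each level take the union of the two sets $V_\lambda$, and define $\omega$ on $\Omega_0$ by \eqref{eq:omega}. Then $\cost(\omega)\lesssim knL$ and $\omega\lesssim1+F$, where $F$ is the profile of $x$. Hence
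\[
\sum_{y\in\Omega_0}\omega(y)\lesssim|\Omega|+\sum_J\|Hx_J\|_\Omega^2\lesssim Z .
\]

Delete from $\mathbf f_x(y)$ the entries $f_J(y)$ with $y\in X_J$. By the inclusions in the two lemmas, what remains has squared Euclidean norm at most $(18+216)2^{-8}\omega(y)\le\omega(y)$. Therefore
\[
\rho_y(x)\le\sum_J|f_J(y)|\mathbf 1_{X_J}(y),\qquad\text{so}\qquad\sum_y\rho_y(x)^2\lesssim kn .
\]
Lemma~\ref{lem:tail} bounds the sum over rows with $|f|>A\sqrt\omega$ by $O(knL+Z/\Gamma)$. Lemma~\ref{lem:collide} gives $\|f\|_{\Omega\setminus\Omega_0}^2\lesssim kn$. Since $kn=m/\Gamma\le Z/\Gamma$, the proposition follows.
\end{proof}

\begin{remark}
The proof uses randomness only in the $O(\log\log N)$ layers at scales $q,M_0,M_1,\dots$. For given $m$ and $\delta$, all other signs in \eqref{eq:model} may be fixed arbitrarily.
\end{remark}

\section{Conclusions and future directions}

At fixed distortion $\delta\le1/2$, with $k\ge2$ and at most half of the rows sampled, a random nonsimple diagonal butterfly Hadamard matrix becomes a restricted isometry at order $k\log N$ rows. For $k=N^\alpha$ with $0<\alpha<1$, this is the Gaussian order, while the Sylvester matrix and the other three butterfly classes need order $k\log^2N$. The improvement costs only sign changes inside one fast transform.

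Our constants are not optimized, and the theorem gives no guarantee at practical dimensions. It would be useful to remove the factor $\log^4(1/\delta)$ and the restriction $\delta\ge n^{-1/3}$. Another question is whether a random column permutation removes the factor $\log N$ from Corollary~\ref{cor:JL} when $m\le N^{1-\gamma}$. Finally, the proof uses that all entries have equal magnitude, so it does not cover butterfly matrices with continuous random angles.

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{sec:appendix}

By duality, it suffices to show $\langle H^\top v,x\rangle\lesssim\sqrt{sw}$ when $v$ is supported on $T$, $\|v\|_2\le1$ and $\|x\|_2=1$. If $q=1$, there is one cell and the entries of $H^\top v$ in $J$ are at most $\sqrt w$ in magnitude, so the claim is immediate. Assume $q>1$, so that $s\ge qn^{10}$.

Round the entries of $v$ toward zero to multiples of $N^{-2}$. This changes $H^\top v$ by at most $1/N$ in norm. Condition on all layers except the layer $\epsilon$ at scale $q$. Let $v_a$ be the part of $v$ in cell $a$, which is described by $O(n^2)$ bits. By \eqref{eq:factor}, $z=H^\top v$ has entries
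\[
z_{qI+i}=\sum_aG^I_{a,i}\,\epsilon(a,I)\,\xi_{v_a}(I).
\]
For $0\le j\le4n$, let $\mathcal A_j$ be the set of cells with $2^{-j-1}<\|v_a\|_2^2\le2^{-j}$. These sets contain every cell with $v_a\ne0$. We have $|\mathcal A_j|\le2^{j+1}$, and $\xi_{v_a}(I)^2\le n2^{-j}$ for $a\in\mathcal A_j$. Let $z^j$ be the contribution of $\mathcal A_j$ to $z$, let $z^{<j}=\sum_{j'<j}z^{j'}$, and put
\[
S_j(I)=\sum_{a\in\mathcal A_j}\xi_{v_a}(I)^2 .
\]

We first replace these variances by ones with short descriptions. If $\mathcal A_j$ is nonempty, average $|\mathcal A_j|\xi_{v_a}^2$ over $4n^5$ independent uniform choices of $a\in\mathcal A_j$. Each term lies in $[0,2n]$. By Hoeffding's inequality, some choice is within $1/n$ of $S_j$ at every $I$. Adding $1/n$ gives a function $\bar S_j$ with
\[
S_j\le\bar S_j\le S_j+2/n .
\]
If $\mathcal A_j$ is empty, put $\bar S_j=0$. The whole list $(\bar S_j)_j$ takes $O(n^8)$ bits, and its decoding does not involve $\epsilon$.

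Let $\tau\le N$ be a power of two and let $g$ be a standard Gaussian variable. Put $W_j=\frac\pi2\sum_{j'\ge j}\bar S_{j'}$, and define
\[
\Psi_j(u)=\Bigl(\sum_{i\in J}\E_g\Bigl(\bigl|u_i+g\sqrt{W_j(\lfloor i/q\rfloor)}\bigr|-\tau\Bigr)_+^2\Bigr)^{1/2}.
\]
Each $\Psi_j$ is convex and $1$-Lipschitz. By Jensen's inequality, a sum of independent signs with variance $S$ is dominated, on convex functions, by a centered Gaussian of variance $\pi S/2$. Averaging over the signs in the cells $\mathcal A_j$ therefore gives
\[
\E\,\Psi_{j+1}(z^{<j}+z^j)\le\Psi_j(z^{<j}).
\]

Since each $G^I$ is Hadamard, the linear map from these signs to $z^j$ has norm at most $\sqrt{qn2^{-j}}$. A convex $\kappa$-Lipschitz function of independent signs exceeds its mean by more than $C\kappa\sqrt b$ with probability at most $e^{-b}$ \cite[Theorem 6.10]{BLM}. The function used at step $j$ is determined by $J$, $\tau$, the list $(\bar S_{j'})$, and the parts $v_a$ for $a\in\mathcal A_0\cup\dots\cup\mathcal A_j$. These take $O(2^jn^8)$ bits. Take $b=C2^jn^8$ and a union bound. With high probability, for all such data,
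\[
\Psi_{j+1}(z^{<j+1})\le\Psi_j(z^{<j})+C\sqrt{qn^9}.
\]
Summing over $j$ yields
\begin{equation}\label{eq:dom}
\Bigl(\sum_{i\in J}(|z_i|-\tau)_+^2\Bigr)^{1/2}\le\Psi_0(0)+C\sqrt{qn^{11}}\le\Psi_0(0)+C\sqrt{sn}.
\end{equation}

Choose $\tau$ with $128w\le\tau^2<512w$. The function $\varphi(S)=\E(\sqrt S|g|-\tau)_+^2$ is increasing and convex, vanishes at $0$, and satisfies $\varphi(S)\le Se^{-\tau^2/(2S)}$. With $S=\sum_a\xi_{v_a}^2$, we have $W_0\le\frac\pi2(S+10)\le2S+16$. Convexity gives
\[
\Psi_0(0)^2=q\sum_{I\subset J}\varphi(W_0(I))
\le N\varphi(32)+\sum_{a:\,v_a\ne0}\|v_a\|_2^2\;q\sum_{I\subset J}\varphi\Bigl(\frac{4\xi_{v_a}(I)^2}{\|v_a\|_2^2}\Bigr).
\]
The first term is at most $1$, since $\tau^2\ge128n$. By the hypothesis of the lemma, the coefficient of each $\|v_a\|_2^2$ is at most
\[
q\sum_{d\ge1}\frac{4w}{(e+dq/s)^2}\lesssim sw .
\]
So the left side of \eqref{eq:dom} is $O(\sqrt{sw})$. Finally,
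\[
\langle z,x\rangle\le\tau\|x\|_1+\Bigl(\sum_{i\in J}(|z_i|-\tau)_+^2\Bigr)^{1/2}\lesssim\sqrt{sw},
\]
which completes the proof. \qed

\end{document}
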